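# The Price of Replay: Sharp Precision Bounds for Proper Generation from Finite Families

Claude

*Autonomous unpublished manuscript*

## Abstract

In proper generation under replay, a learner proposes languages from a known family, and an adversary may mix any string of an earlier proposal into the examples. Li and Zhang (2026) characterized the finite families for which a deterministic learner can eventually avoid all invalid strings, and showed that three languages can rule this out. We determine how severe the failure can be.

We give each of $N$ languages a sampling distribution. The *precision* of a proposal is the probability that its sample lies in the target. In the worst case over families and distributions, the best eventual precision of a deterministic learner is $\Theta(1/N)$. If only the first proposal can be replayed, it is $\Theta(1/\log^2N)$, although the two kinds of replay are equivalent for exact generation. A randomized learner can guarantee expected precision $1/2$ on every target fixed in advance. When all the distributions are conditionals of one measure, the deterministic and randomized guarantees become $1/2$ and $3/4$. These three constants are optimal.

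## 1 Introduction

When a generator is trained on its own outputs, how much of what it produces can remain valid? An impossibility theorem for exact generation does not say. It treats a model that errs once in a million samples the same way as a model that almost always errs.

We study this question for *proper generation under replay* (Racca, Valko, and Sanyal, 2026). The learner proposes members of a known family, and every proposed language becomes a possible source of later examples. Li and Zhang (2026) settled the exact problem for finite families. They showed that deterministic generation fails on
$$T\cup\{a,b\},\qquad T\cup\{a,c\},\qquad T\cup\{b,c\},$$
where $T$ is infinite, and gave a necessary and sufficient condition for success. Their condition concerns only the ambiguity created by the first proposal.

This leaves two questions. Can larger families force a more serious failure than the three-language example? And does the first proposal still decide the outcome when some invalid samples are tolerated? Table 1 summarizes our answers.

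| Sampling distributions | Deterministic | Deterministic, only the first proposal replayed | Randomized, in expectation |
|---|---|---|---|
| Arbitrary | $\Theta(1/N)$ | $\Theta(1/\log^2N)$ | $1/2$ |
| Conditionals of one measure | $1/2$ | $1/2$ | $3/4$ |

*Table 1. Optimal worst-case precision for $N$ languages. Constant entries are infima over all finite families. Without replay, every entry would be $1$.*

Our contributions are as follows.

- **An impossibility example of optimal order.** Replay can force deterministic precision down to $O(1/N)$, while $1/N$ is always attainable. Our example permits precision $1$ if only the first proposal is replayed. So the first-proposal criterion does not extend to approximate generation.

- **The limit of first-proposal arguments.** Replaying the first proposal alone can force precision of order $1/\log^2N$, and no lower. Both bounds come from a connection to finding a missing item in a data stream.

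- **Two ways to keep precision constant.** Randomizing the learner guarantees expected precision $1/2$. Conditioning all samplers on one measure guarantees $1/2$ deterministically, and in that setting the three-language example is already a worst case. Together they guarantee $3/4$.

## 2 Related Work

**Generation under replay.** Kleinberg and Mullainathan (2024) introduced language generation in the limit. Racca, Valko, and Sanyal (2026) added replay and gave a four-language obstruction to proper generation. The closest work is Li and Zhang (2026), whose three-language obstruction uses a family of Kleinberg, Mehrotra, Saberi, and Velegkas (2026). Our Lemmas A.1 and A.2 adapt the two halves of Li and Zhang's characterization proof. We know of no earlier quantitative precision bounds for proper generation under replay.

**Measuring invalid output.** Hanneke, Kalai, Kamath, and Tzamos (2018) score a generative model by the probability it gives to invalid points, as we do. Within generation in the limit, Strauss, Butoi, and Cotterell (2026) and Panigrahi, Wei, and Zhang (2026) study generators that may err infinitely often. Our concern is the error forced by replay when the learner must choose from a fixed family.

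**Finding a missing item.** Stoeckl (2023) studies streaming algorithms that read $\ell$ items and name an item that did not occur. For deterministic algorithms on a sufficiently large universe, his bounds are $\Omega(\sqrt\ell)$ and $O(\sqrt{\ell\log\ell})$ bits. We use his halving argument in Appendix A.3. For the matching example we refine his prefix-narrowing algorithm to use $O(\sqrt\ell)$ bits.

## 3 Measuring Precision under Replay

**Models and texts.** A *family of $N$ models* consists of infinite subsets $L_1,\dots,L_N$ of a countable universe and probability distributions $P_1,\dots,P_N$ with $P_i(L_i)=1$. Repeated languages are allowed. In round $n\ge0$, the learner sees $x_n$ and proposes $j_n\in[N]$.

Following Li and Zhang, a *complete replay text* for target $i$ lists every point of $L_i$ and satisfies
$$x_n\in L_i\cup\bigcup_{t<n}L_{j_t}\qquad(n\ge0).$$
We call it a *first-proposal text* if, in addition, every observation lies in $L_i\cup L_{j_0}$.

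**Precision guarantees.** For a deterministic learner $G$, define
$$\operatorname{prec}_i(G)=\inf_{\text{texts}}\ \liminf_{n\to\infty}P_{j_n}(L_i),$$
where the infimum is over complete replay texts for $i$. We compare three values of a family:

- $v_{\rm det}$ is the largest $\min_i\operatorname{prec}_i(G)$ over deterministic learners.
- $v_{\rm first}$ is the same quantity when only first-proposal texts are allowed.
- $v_{\rm rand}$ is the largest $\min_i\mathbb E[\operatorname{prec}_i(G)]$ over random choices of a deterministic learner.

The vector $(\operatorname{prec}_i(G))_i$ takes finitely many values, so the maxima exist and finitely supported random choices suffice. In $v_{\rm rand}$ the target is fixed before the draw, but the text may depend on the whole draw. Duplicating a model changes none of the three values.

**Relation to exact generation.** Suppose each $P_i$ has support exactly $L_i$. Then $v_{\rm det}=1$ says that exact proper generation under replay is possible. Li and Zhang's necessity proof uses only first-proposal texts, so in this case their theorem gives
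$$v_{\rm det}=1\iff v_{\rm first}=1.\tag{1}$$

Our examples use finitely supported distributions for simplicity. Mixing each $P_i$ with weight $\varepsilon$ of a distribution of full support on $L_i$ leaves the legal texts unchanged and moves every value by at most $\varepsilon$. A common measure can be perturbed in the same way, with an effect that tends to zero. Table 1 therefore also holds when full support is required.

## 4 Theoretical Findings

Each theorem pairs a guarantee for all finite families with an example limiting its improvement. Appendix A contains the proofs.

### 4.1 Forcing almost every sample to be invalid

In the three-language example with uniform weights on $a,b,c$, a wrong proposal is still valid half the time. Larger families can be much worse.

Our construction uses three grids of points, and each model samples from one row. After the first proposal, the adversary needs at most one column of new points. That column carries little mass under every model. Whichever model the learner then settles on, its own proposals supply the rest of a target on which that model performs badly.

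**Theorem 1 (Deterministic precision).** *Every family of $N$ models has $v_{\rm det}\ge1/N$, by a learner that changes its proposal at most once. For every integer $r\ge1$, some family of $9(r+1)$ models has*
$$v_{\rm det}\le1/r\qquad\text{and}\qquad v_{\rm first}=1.$$

After the perturbation in Section 3, this family has full support, $v_{\rm first}\ge1-\varepsilon$, and $v_{\rm det}\le1/r+\varepsilon$. Thus (1) has no approximate version that is independent of the family.

### 4.2 Connecting first-proposal replay to data streams

If only the first proposal $L_j$ is replayed, the learner eventually learns the part of the target outside $L_j$. To defeat it, the adversary needs a group of targets that agree there, with a bad target for every possible final model.

Each of these targets is itself a possible first proposal. Moving from a proposal to a bad target therefore defines an automaton on $[N]$. Low precision means that after reading a letter, this automaton cannot visit that letter for a long time. It thus finds items missing from its input. Conversely, we turn a missing-item automaton into a hard family.

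**Theorem 2 (Replay of the first proposal).** *Every family of $N$ models has*
$$v_{\rm first}\ge(\lfloor\log_2N\rfloor+1)^{-2}.$$
*For every integer $z\ge1$, some family of at most $z^2\,2^{21z+3}$ models has $v_{\rm first}\le z^{-2}$.*

### 4.3 Recovering constant precision by randomization

If typical models overlap heavily, a random model is already fairly precise. If they overlap little, a random first proposal hides little. The minimax theorem turns this alternative into a guarantee for every target.

**Theorem 3 (Randomized precision).** *Every finite family has $v_{\rm rand}\ge1/2$. For every integer $q\ge2$, some family of $q2^q$ models has $v_{\rm rand}\le1/2+1/q$.*

### 4.4 Sharing one measure across models

A family has a *common measure* if some finite measure $\mu$ satisfies $\mu(L_i)>0$ and $P_i=\mu(\,\cdot\mid L_i)$ for all $i$. The learner can then begin with a lightest language, which bounds the mass that replay can hide.

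**Theorem 4 (Common measure).** *Every finite family with a common measure has $v_{\rm det}\ge1/2$ and $v_{\rm rand}\ge3/4$. For every integer $d\ge2$, some such family of $N=2^d-1$ models has*
$$v_{\rm det}=v_{\rm first}=\frac12,\qquad v_{\rm rand}\le\frac34+\frac1{4N}.$$
*For $d=2$, this family is the three-language example.*

## 5 Discussion and Conclusion

For exact generation from a finite family, all the damage of replay can be traced to the first proposal. For precision, later proposals can reduce the best guarantee from nearly $1$ to order $1/N$. Randomization or a common measure prevents this collapse.

**Leading constants.** Theorems 1 and 2 determine orders of growth. Their leading constants remain open. In Theorem 1 the constant lies between $1$ and $9$.

**Replay by sampling.** We keep the adversary of the earlier work, which may replay any point of a proposed language, however unlikely. Our examples do not address replayed points drawn at random from the proposed models.

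**Verification scope.** The proofs below are written proofs and have not been formalized in Lean.

## Appendix Roadmap

Appendix A.1 gives two tools used throughout. Appendices A.2–A.5 prove Theorems 1–4 in order.

## A Theoretical Findings: Proofs

In every example, $T$ is a countably infinite set, disjoint from the other points and contained in every language.

### A.1 Residuals and selectors

Fix an index $j$. The *residual* of $i$ is $L_i\setminus L_j$. A *selector* assigns an index $h(R)$ to each residual $R$. It is *faithful* if $h(R)$ always has residual $R$. The next two lemmas adapt Li and Zhang's sufficiency and necessity arguments.

**Lemma A.1 (Realizing a selector).** *For every $j$ and selector $h$, some deterministic learner stabilizes to $h(L_i\setminus L_j)$ on every first-proposal text for every target $i$. If $h$ is faithful, this holds on every complete replay text.*

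*Proof.* Propose $j$ in round $0$, and put $S_n=\{x_0,\dots,x_n\}\setminus L_j$. In round $n\ge1$, consider the residuals containing $S_n$. If one of them, $R$, is contained in all the others, propose $h(R)$. Otherwise propose $j$.

Let $R^*$ be the target's residual. We claim that $S_n\subseteq R^*$ for every $n$. This is immediate on a first-proposal text. For a faithful selector and a general text, use induction on $n$. Every earlier proposal is $j$ or is $h(R)$ with $R\subseteq R^*$. Its language therefore lies in $L_j\cup R^*$. The target lies there too, so $x_n$ does.

A residual that does not contain $R^*$ omits a point of $R^*$, and that point eventually appears. There are finitely many residuals. From some round on, $R^*$ is therefore the least residual containing $S_n$. ∎

**Lemma A.2 (Extracting a selector).** *Suppose all languages share a point. For every deterministic learner, there are an index $j$ and a selector $h$ such that each target $i$ has a first-proposal text on which $h(L_i\setminus L_j)$ is proposed infinitely often.*

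*Proof.* Show the shared point, and let $j$ be the response. For each residual $R$, continue with a fixed enumeration of $L_j\cup R$. This is a first-proposal text for every target with residual $R$. Let $h(R)$ be an index proposed infinitely often on it. ∎

### A.2 Deterministic precision

#### A.2.1 The hard family

For $g\in\mathbb Z_3$, let
$$X_g=\{g\}\times\{0,\dots,r\}\times\{0,1\}\times[r].$$
Write $\operatorname{Row}(g,t,b)$ for the $r$ points whose first three coordinates are $(g,t,b)$. Write $\operatorname{Col}(g,c)$ for the points of $X_g$ with last coordinate $c$, so that $\operatorname{Col}(g,0)=\varnothing$. For $0\le t\le r$ and $b\in\{0,1\}$, define
$$A_{g,t,b}=T\cup\operatorname{Row}(g,t,b)\cup\bigcup_{t'>t,\ b'\in\{0,1\}}\operatorname{Row}(g,t',b')\ \cup\ X_{g+1}\ \cup\ \bigcup_{c\le t}\operatorname{Col}(g-1,c),$$
$$B_{g,t}=A_{g,0,0}\cup\operatorname{Col}(g-1,t).$$

The distribution of $A_{g,t,b}$ is uniform on $\operatorname{Row}(g,t,b)$. The language $B_{g,t}$ uses the distribution of $A_{g,0,0}$. There are $9(r+1)$ models, and each language contains an $A$-language with the same distribution.

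Put $W_{g,t}=A_{g,t,0}\cup A_{g,t,1}$. This set consists of $T$, the rows of $X_g$ at levels at least $t$, all of $X_{g+1}$, and the first $t$ columns of $X_{g-1}$.

**Lemma A.3.**

1. *For every model $j$, there is a pair $(g,t)$ with $W_{g,t}\subseteq L_j\cup\operatorname{Col}(g-1,t)$.*
2. *For every pair $(g,t)$ and every model $h$, there is a model $k$ with*
$$\operatorname{Col}(g-1,t)\subseteq L_k\subseteq W_{g,t}\cup L_h\qquad\text{and}\qquad P_h(L_k)\le1/r.$$

*Proof.* Enlarging $L_j$ or $L_h$ while keeping its distribution preserves the conclusions. We may therefore assume that both are $A$-languages.

For part 1, let $L_j=A_{g',t',b}$. If $t'<r$, take $(g,t)=(g',t'+1)$. If $t'=r$, then $L_j$ contains $T\cup X_{g'+1}\cup X_{g'+2}=W_{g'+1,0}$, so take $(g,t)=(g'+1,0)$.

For part 2, write $S=\operatorname{Col}(g-1,t)$. There are four cases.

- If $L_h=A_{g,t',b}$ with $t'<t$, take $L_k=A_{g,t,0}$. It contains $S$, lies in $W_{g,t}$, and is disjoint from $\operatorname{Row}(g,t',b)$.

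- If $L_h=A_{g,t',b}$ with $t'\ge t$, take $L_k=A_{g,t',1-b}$. It contains $S$ and is disjoint from $\operatorname{Row}(g,t',b)$. Also $L_k\setminus L_h=\operatorname{Row}(g,t',1-b)\subseteq W_{g,t}$.

- If $L_h=A_{g+1,t',b}$, take $L_k=A_{g+1,t',1-b}$. It contains $X_{g+2}=X_{g-1}\supseteq S$ and is disjoint from $\operatorname{Row}(g+1,t',b)$. Also $L_k\setminus L_h\subseteq X_{g+1}\subseteq W_{g,t}$.

- If $L_h=A_{g-1,t',b}$, take $L_k=B_{g,t}$. Since $X_g\subseteq L_h$, we have $S\subseteq L_k\subseteq T\cup X_g\cup X_{g+1}\cup S\subseteq W_{g,t}\cup L_h$. Moreover $L_k\cap X_{g-1}=S$, which meets $\operatorname{Row}(g-1,t',b)$ in at most one of its $r$ points. ∎

*Defeating a deterministic learner.* Show a point $x_0\in T$, and let $j$ be the first proposal. Choose $(g,t)$ by Lemma A.3(1), and put $S=\operatorname{Col}(g-1,t)$. Fix a sequence $u_1,u_2,\dots$ in which every point of the universe occurs infinitely often. In round $n\ge1$, show $u_n$ if it lies in $S$ or in an earlier proposal. Otherwise show $x_0$.

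This determines one infinite run, in which every point of $S$ and of every proposed language appears. Some model $h$ is proposed infinitely often. Choose $k$ for it by Lemma A.3(2).

The run is legal for target $k$, because $S\cup\{x_0\}\subseteq L_k$ and every other observation is replayed. It is complete, because
$$L_k\subseteq W_{g,t}\cup L_h\subseteq S\cup L_j\cup L_h.$$
Hence $\operatorname{prec}_k(G)\le P_h(L_k)\le1/r$ for the given learner $G$. This proves $v_{\rm det}\le1/r$.

*Succeeding against first-proposal replay.* Take $L_j=A_{0,0,0}$, which is disjoint from $X_2$. Every language with first subscript $1$ or $2$ contains a whole row of $X_2$. That row lies in its residual, and hence in every target with the same residual. Any remaining residual belongs only to languages with first subscript $0$, all of which contain $X_1$.

In both cases, the targets with a given residual share a whole row. Every row supports the distribution of some model. Selecting that model and applying Lemma A.1 gives $v_{\rm first}=1$.

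#### A.2.2 The guarantee for every family

We first find an index $j$ such that every $i$ satisfies
$$P_j(L_i)\ge1/N\qquad\text{or}\qquad\max_hP_h(L_i\setminus L_j)\ge1/N.\tag{2}$$
Suppose there is none. For each $j$, choose an index $f(j)$ violating both alternatives. The map $f$ has a cycle $k_0,k_1,\dots,k_\ell=k_0$ with $1\le\ell\le N$. Then
$$L_{k_0}=L_{k_\ell}\subseteq L_{k_1}\cup\bigcup_{s=1}^{\ell-1}\bigl(L_{k_{s+1}}\setminus L_{k_s}\bigr).$$
Each of the $\ell$ sets on the right has $P_{k_0}$-mass below $1/N$. This contradicts $P_{k_0}(L_{k_0})=1$.

The learner proposes such a $j$ and records the set $S_n$ of observations outside $L_j$. It waits for a round $n\ge1$ in which some $h$ satisfies $P_h(L_k)\ge1/N$ for every $L_k\supseteq S_n$. It then proposes $h$ forever.

Let $i$ be the target. Up to and including the switching round, only $L_j$ can be replayed, so $S_n\subseteq L_i$. A switch therefore secures precision $1/N$.

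Suppose the learner never switches. By completeness and finiteness, eventually every language containing $S_n$ contains $L_i\setminus L_j$. The second alternative of (2) would then trigger a switch. So the first alternative holds, and $j$ itself has precision at least $1/N$. This completes the proof of Theorem 1. ∎

### A.3 Replay of the first proposal

#### A.3.1 A small automaton for missing items

**Lemma A.4.** *Let $z\ge1$ and $\Sigma=\{0,1\}^{3z}$. There is a deterministic automaton with at most $2^{18z+2}$ states that reads up to $z^2$ letters of $\Sigma$ and, at every step, outputs a letter it has not read. Its state determines its output and the number of letters read.*

*Proof.* A state is a set of *live* binary words of equal length. Its *trie* is the set of all prefixes of these words, including the empty word. We maintain two invariants: no letter read so far begins with a live word, and the trie has at most $9z+1$ nodes. The output is the lexicographically first live word, padded with zeros to length $3z$. By the first invariant, it has not been read.

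Start with the first $2z$ words of length $z$, which exist because $2z\le2^z$. Their trie has $\sum_{e=0}^z\lceil2z/2^e\rceil\le5z+1$ nodes.

On reading a letter, delete the live word with which it begins. If there is none, delete the first live word. When only $z$ words remain, immediately replace each by its four extensions by two bits. This adds $6z$ nodes, giving at most $15z+1$. Sort the resulting $4z$ words, split them into two consecutive halves, and keep a half with the smaller trie.

This replacement occurs once every $z$ letters, so word lengths never exceed $z+2z=3z$. Words with a given prefix are consecutive in sorted order. A node shared by the two tries is therefore a prefix of the last word of the first half, and there are at most $3z+1$ such nodes. The two trie sizes sum to at most $18z+2$, so the smaller is at most $9z+1$. Deleting and extending words also preserve the first invariant.

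A trie is determined by listing its nodes in preorder, with two bits per node recording which children exist. This encoding is self-delimiting and can be padded to $18z+2$ bits. Finally, the length and number of the live words determine how many letters have been read. ∎

We next make the automaton run forever. Put $r=z^2$ and $\Gamma=\Sigma\times\Sigma$, with coordinates numbered $0$ and $1$. A state of the new automaton consists of a bit $e$, a stored letter $y\in\Sigma$, and a state of Lemma A.4 reachable with fewer than $r$ letters. Its state set $Q$ has size at most $2^{21z+3}$.

On input $\gamma\in\Gamma$, feed coordinate $e$ of $\gamma$ to the inner automaton. If the inner automaton has now read $r$ letters, store its output as $y$, restart it, and flip $e$. Denote this transition by $\delta(\sigma,\gamma)$. The output $\operatorname{out}(\sigma)\in\Gamma$ has the current inner output in coordinate $e$ and $y$ in the other coordinate.

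Let $D(\sigma,\gamma)$ be the least number of inputs leading from $\sigma$ to a state with output $\gamma$, or $\infty$ if there is no such input sequence. Then
$$D(\delta(\sigma,\gamma),\gamma)\ge r\qquad\text{for all }\sigma\in Q,\ \gamma\in\Gamma.\tag{3}$$
To see this, suppose coordinate $e$ of $\gamma$ was read and at most $r-1$ further inputs have followed. Either the inner run that read it is unfinished, or the next run is unfinished and the earlier run's final output is still stored. In both cases, coordinate $e$ of the output differs from that of $\gamma$.

#### A.3.2 The hard family

Use the universe $T\cup(\Gamma\times\mathbb Z_r)$. For $\sigma\in Q$ and $\tau\in\mathbb Z_r$, define
$$L_{\sigma,\tau}=T\cup(\Gamma\times\{\tau\})\cup\{(\gamma,\tau-a):\gamma\in\Gamma,\ a\in\mathbb Z_{\ge0},\ a+D(\sigma,\gamma)\le r-1\}.$$
Its distribution is uniform on $\{\operatorname{out}(\sigma)\}\times\mathbb Z_r$. This set lies in $L_{\sigma,\tau}$ because $D(\sigma,\operatorname{out}(\sigma))=0$. There are at most $z^2\,2^{21z+3}$ models.

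Fix a learner, and let $(\sigma,\tau)$ be the index supplied by Lemma A.2. Consider the targets
$$K_\gamma=L_{\delta(\sigma,\gamma),\,\tau+1}\qquad(\gamma\in\Gamma).$$
Each contains $T\cup(\Gamma\times\{\tau+1\})$. Any other point of $K_\gamma$ has the form $(\gamma',\tau+1-a)$, with $a\ge1$ and $a+D(\delta(\sigma,\gamma),\gamma')\le r-1$. Since $D(\sigma,\gamma')\le1+D(\delta(\sigma,\gamma),\gamma')$, we get
$$(a-1)+D(\sigma,\gamma')\le r-1.$$
That point therefore lies in $L_{\sigma,\tau}$. Thus all the $K_\gamma$ have the same residual, namely $(\Gamma\times\{\tau+1\})\setminus L_{\sigma,\tau}$.

The model selected for this residual is uniform on $\{\gamma\}\times\mathbb Z_r$ for some $\gamma$. By (3), the target $K_\gamma$ meets that set only at $(\gamma,\tau+1)$. Lemma A.2 gives $v_{\rm first}\le1/r=z^{-2}$.

#### A.3.3 The guarantee for every family

Let $z=\lfloor\log_2N\rfloor+1$ and $r=z^2$. Suppose, for a contradiction, that $v_{\rm first}<1/r$.

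*Obtaining an automaton.* By Lemma A.1, no choice of $j$ and selector gives precision at least $1/r$ on all targets. So for each $j$ there is a residual $R_j$, taken relative to $L_j$, with the following property. For every $h$, some index $k=\kappa(j,h)$ satisfies
$$L_k\setminus L_j=R_j,\qquad P_h(L_k)<1/r.$$
Since $R_j\subseteq L_k$, we also have $P_h(R_j)<1/r$ for all $h$ and $j$.

For a word $h_1\dots h_r$ over $[N]$, set $k_0=1$ and $k_s=\kappa(k_{s-1},h_s)$. For $1\le s\le r$,
$$L_{k_r}\subseteq L_{k_s}\cup R_{k_s}\cup\dots\cup R_{k_{r-1}}.$$
The right side is a union of at most $r$ sets, each of $P_{h_s}$-mass below $1/r$. Hence $P_{h_s}(L_{k_r})<1$, and so $k_r\ne h_s$. The final state is never a letter of the word.

*Halving the possible final states.* This step follows Stoeckl (2023). For a word $w$ of length at most $r$, let $F(w)$ be the set of final states over all completions of $w$ to length $r$. This set is nonempty and contains no letter of $w$. It depends only on the length of $w$ and the state reached after $w$.

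If $|w|\le r-z$, we claim that some word $v$ of length $z$ has $|F(wv)|\le|F(w)|/2$. Otherwise, each of the at most $N$ distinct sets $F(wv)\subseteq F(w)$ contains more than half of $F(w)$. Draw $z$ letters independently and uniformly from $F(w)$. They all avoid a given one of these sets with probability below $2^{-z}<1/N$. So some word $v$ has a letter in every one of the sets, including its own set $F(wv)$. This is impossible, which proves the claim.

Apply the claim $z$ times, starting from the empty word. The result is a nonempty set of size at most $N/2^z<1$. This contradiction completes the proof of Theorem 2. ∎

### A.4 Randomized precision

*The hard family.* For $u\in\{0,1\}^q$ and $k\in[q]$, let
$$L_{u,k}=T\cup\{(c,u_c):c\in[q]\}\cup\{(k,0),(k,1)\},$$
with the uniform distribution on the pair $\{(k,0),(k,1)\}$. A model has precision $1$ on targets with the same second subscript and precision $1/2$ on all others.

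Fix a deterministic learner, and take the index $(u',k')$ and the selector from Lemma A.2. Draw the target $(u,k)$ uniformly. Its residual is determined by
$$Z=\{c\ne k':u_c\ne u'_c\text{ or }c=k\}.$$
The second subscript of the selected model is therefore a function $\phi(Z)$.

Given $k$, at least $q-2$ coordinates belong to $Z$ independently with probability $1/2$ each. So every value of $(Z,k)$ has probability at most $2^{2-q}/q$. Summing over the at most $2^{q-1}$ values of $Z$ gives $\Pr[\phi(Z)=k]\le2/q$.

The learner's average precision over targets is thus at most $1/2+1/q$. This bound is preserved by averaging over learners, so $v_{\rm rand}\le1/2+1/q$.

*The guarantee for every family.* Consider the finite set consisting of the constant learners and the learners of Lemma A.1 with faithful selectors. By the minimax theorem for finite zero-sum games, it suffices to show that for every distribution $\pi$ on targets, one of these learners has $\pi$-average precision at least $1/2$.

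Let $\alpha=\mathbb E[P_h(L_i)]$ for independent $h,i\sim\pi$. A constant learner drawn from $\pi$ has average precision $\alpha$.

Alternatively, draw $j\sim\pi$ and group the indices by their residuals relative to $L_j$. In each group of positive mass, draw a representative from $\pi$ conditioned on the group. In every other group, choose any member. This defines a faithful selector.

Draw the target $i\sim\pi$ independently, and let $h$ be the representative of its group. Given $j$, the index $h$ has distribution $\pi$. Thus $h$ and $j$ are independent. Since $h$ and $i$ have equal residuals, $L_h\setminus L_i\subseteq L_j$. Consequently
$$\mathbb E[P_h(L_i)]\ge1-\mathbb E[P_h(L_j)]=1-\alpha.$$
By Lemma A.1, this average precision is achieved on all complete replay texts. Since $\max(\alpha,1-\alpha)\ge1/2$, Theorem 3 follows. ∎

### A.5 Families with a common measure

*The hard family.* Let $\mu$ be counting measure on $\mathbb F_2^d$, with $\mu(T)=0$. For each nonzero $a\in\mathbb F_2^d$, put
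$$L_a=T\cup\{x\in\mathbb F_2^d:a\cdot x=1\}.$$
The finite parts are the supports of the nonzero words of the simplex code. When $d=2$, they are the three two-element subsets of the nonzero vectors, which gives the three-language example.

Distinct nonzero vectors are linearly independent over $\mathbb F_2$. Hence $P_a(L_{a'})=1/2$ whenever $a\ne a'$.

Fix a deterministic learner, and take $j$ and the selector from Lemma A.2. Outside $L_j$ we have $j\cdot x=0$. The $N-1$ targets other than $j$ therefore split into pairs $\{a,a+j\}$ with equal residuals. The model selected for a pair has precision $1/2$ on at least one of its members. It follows that $v_{\rm det}\le v_{\rm first}\le1/2$. Averaging over targets and then over learners gives
$$v_{\rm rand}\le\frac{1+\frac34(N-1)}{N}=\frac34+\frac1{4N}.$$

*The deterministic guarantee.* Choose $j$ minimizing $\mu(L_j)$. If $h$ and $i$ have equal residuals, then $L_h\setminus L_i$ and $L_i\setminus L_h$ are disjoint subsets of $L_j$. Therefore
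$$\mu(L_h\setminus L_i)\le\mu(L_j)-\mu(L_i\setminus L_h)\le\mu(L_i)-\mu(L_i\setminus L_h)=\mu(L_h\cap L_i).$$
This says that $P_h(L_i)\ge1/2$. Any faithful selector now gives $v_{\rm det}\ge1/2$ by Lemma A.1.

*The randomized guarantee.* Keep the same $j$. Given a distribution $\pi$ on targets, draw representatives as in Appendix A.4. Conditioned on the target's group, the representative $h$ and the target $i$ are independent and identically distributed.

Let $p_x$ be the conditional probability that $x\in L_i$. Members of a group agree outside $L_j$, so $p_x\in\{0,1\}$ for $x\notin L_j$. Using $\mu(L_h)\ge\mu(L_j)$, we obtain, conditioned on the group,
$$\mathbb E[1-P_h(L_i)]\le\frac{\mathbb E[\mu(L_h\setminus L_i)]}{\mu(L_j)}=\frac1{\mu(L_j)}\sum_{x\in L_j}\mu(x)\,p_x(1-p_x)\le\frac14.$$
Averaging over groups shows that some faithful selector has $\pi$-average precision at least $3/4$. Lemma A.1 and the minimax theorem give $v_{\rm rand}\ge3/4$, completing the proof of Theorem 4. ∎
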